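\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ax}{\mathbf{e}}
\newcommand{\Lt}{\Lambda_{\mathrm{tan}}}
\newcommand{\Lr}{\Lambda_{\mathrm{rad}}}
\newcommand{\Ls}{\Lambda_{\mathrm{stat}}}
\newcommand{\Me}{\mathfrak{M}^{\mathrm{emp}}}
\newcommand{\Mp}{\mathfrak{M}^{\mathrm{pop}}}
\DeclareMathOperator{\Var}{Var}

\title{Differentially Private Tilted Risk Minimization:\\ Optimal Rates for Every Positive Tilt}
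\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tilted empirical risk minimization (TERM) replaces the average loss by a soft maximum with parameter $\tau>0$. Lowy and Razaviyayn gave differentially private upper bounds for TERM that grow with $C_\tau=e^{\tau H}$, where $H$ is the range of the loss. We ask what tilting really costs a private learner. Our first contribution is the \emph{minimax excess empirical risk} for convex and strongly convex Lipschitz losses on a ball. It holds for every $\tau>0$, under pure and approximate privacy, and is tight up to absolute constants. Tilting reduces the sample size from $n$ to $N=n/C_\tau$, but it also reduces the effective Lipschitz constant in every direction except one. The optimal algorithm is an exponential mechanism that samples this direction at a different temperature from the others. Our lower bound also shows that a factor $C_\tau$ in the earlier bound for smooth losses must be $C_\tau^2$. Our second contribution is the \emph{minimax tilted population risk}, for all convex losses in the class and for strongly convex losses whose range is at least the Lipschitz constant times the radius. For convex losses and large tilts, the statistical error is $\min\{d,\sqrt N\}/(\tau N)$. As a result, pure privacy does not become free as $n$ grows, in contrast to ordinary stochastic convex optimization.
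\end{abstract}

\tableofcontents

\section{Introduction}
A model with small average loss may still serve some people very badly. A common remedy is to train on an objective that gives extra weight to the largest losses. When the data are sensitive, this remedy works against privacy, since the records that receive extra weight are the ones the model is most likely to expose. It is therefore important to know how much reweighting a private learner can afford.

A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-\emph{differentially private} (DP) \cite{DMNS06} if
\[
\PP(\mathcal A(X)\in E)\le e^{\varepsilon}\,\PP(\mathcal A(X')\in E)+\delta
\]
for every event $E$ and all data sets $X,X'\in\mathcal X^n$ that differ in one record. The reweighted objectives that we study are the \emph{tilted} empirical and population risks \cite{LBSS21},
\[
F_\tau(w,X)=\frac1\tau\log\Big(\frac1n\sum_{i=1}^n e^{\tau f(w,x_i)}\Big),
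\qquad
F_\tau(w,\DD)=\frac1\tau\log\E_{x\sim\DD}\,e^{\tau f(w,x)} .
\]
They tend to the average loss as $\tau\to0$ and to the largest loss as $\tau\to\infty$. For the average loss, the optimal private rates are well understood \cite{BST14,BFTT19,FKT20,GLL22}. Lowy and Razaviyayn \cite{LR21} initiated the study of private TERM. For strongly convex losses with range $H$, they analyzed output perturbation and obtained empirical risk bounds that grow with $C_\tau=e^{\tau H}$. We know of no lower bound that depends on the tilt, and of no treatment of the private tilted population risk for convex losses. This leaves a basic question: \emph{what is the best excess risk that a private algorithm can achieve at tilt $\tau$?}

Let $f(\cdot,x):B(0,R)\to[0,H]$ be $L$-Lipschitz and $\mu$-strongly convex on the Euclidean ball in $\R^d$, where $\mu=0$ is allowed. The answer involves an effective sample size, an effective range, and a privacy scale:
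\[
N=\frac{n}{C_\tau},\qquad h=\min\Big\{LR,\,H,\,\frac1\tau\Big\},\qquad k=\frac{\sqrt{d\,\min\{d,\log(1/\delta)\}}}{\varepsilon}.
\]
Define a tangential, a radial and a statistical term by
\begin{gather*}
\Lt=\min\Big\{\frac{hk}{N},\ \frac{Lh}{\mu R}\,\frac{k^2}{N^2}\Big\},\qquad
\Lr=\min\Big\{\frac{h}{\varepsilon N},\ \frac{L^2}{\mu}\,\frac1{\varepsilon^2N^2}\Big\},\\
\Ls=\min\Big\{\frac h{\sqrt N},\ \frac{Lh}{\mu RN},\ \frac d{\tau N}\Big\},
\end{gather*}
and put $\Psi(\Lambda)=\min\{LR,\,H,\,\frac1\tau\log(1+\tau\Lambda)\}$.

\emph{Our first contribution} (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that the minimax excess empirical risk is
\[
\Theta\big(\Psi(\Lt+\Lr)\big),
\]
with no hidden logarithms. The two terms are the usual private rates, with $N$ samples, for two different problems. One has dimension $d$ and Lipschitz constant $\sqrt{Lh/R}$. The other has the full Lipschitz constant $L$, but dimension one.

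\emph{Our second contribution} (Theorem~\ref{thm:pop}) is that the minimax excess population risk is
\[
\Theta\big(\Psi(\Lt+\Lr+\Ls)\big)
\]
whenever $\mu=0$ or $LR\le H$. The last entry of $\Ls$ is a fast rate that needs no strong convexity.

Our results concern excess risk only: the algorithms draw exact samples from log-concave distributions, and we prove no runtime bounds. We also do not determine the population rate when $\mu>0$ and $LR\gg H$.

Other recent work on private reweighted objectives includes \cite{Man26}, which identifies an effective sample size for the conditional value-at-risk, and \cite{XDM26}, which treats divergence-based robust objectives with non-convex losses. Non-private generalization bounds for the tilted risk, in terms of cardinality or mutual information, appear in \cite{AAL25}.

\paragraph{A Two-Temperature Exponential Mechanism.}
Minimizing $F_\tau$ amounts to minimizing the sum of the functions $e^{\tau f(\cdot,x_i)}$ up to relative error. These functions are convex and bounded, but they may be steep. On a ball, a bounded convex function can be steep only near the boundary, and there its gradient must point almost straight outwards. Hence, once the solution is roughly located, the steep gradients of all possible records nearly line up with one known axis. We sample the coordinate on that axis at a high temperature, and the other $d-1$ coordinates at a temperature $d$ times lower.

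The mechanism builds on the exponential mechanism \cite{MT07,BST14} and on its regularized version, due to Gopi, Lee and Liu \cite{GLL22}. Controlling bounded losses with a logarithmic barrier is an idea from online learning \cite{AHR08}. Our concentration bounds use Maurey's method \cite{Mau91,BL00}. Other borrowed ideas are credited where they are used.

\paragraph{Notation.}
We read $1/0$ as $\infty$, so $k=d/\varepsilon$ when $\delta=0$. Throughout, $0<\varepsilon\le1$ and $0\le\delta\le1/e$, and hence $k\ge1/\varepsilon\ge1$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The \emph{oscillation} of a function is its supremum minus its infimum. Let $\mathcal F$ be the class of measurable losses $f$ described above, over arbitrary data universes $\mathcal X$. It is empty unless $\mu R^2\le\min\{LR,2H\}$, so we assume this. The minimax excess empirical risk is
\[
\Me=\sup_{f\in\mathcal F}\ \inf_{\mathcal A\ (\varepsilon,\delta)\text{-DP}}\ \sup_{X\in\mathcal X^n}\Big[\E F_\tau(\mathcal A(X),X)-\min_{w\in B(0,R)}F_\tau(w,X)\Big].
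\]
We define $\Mp$ in the same way, with $X\sim\DD^n$, the objective $F_\tau(\cdot,\DD)$, and a supremum over $\DD$. The function $\Psi$ is concave and nondecreasing with $\Psi(0)=0$, hence subadditive.

Replacing $f(w,x)$ by $\tau f(Rw,x)$ turns $(\tau,R,L,\mu,H)$ into $(1,1,\tau LR,\tau\mu R^2,\tau H)$. It multiplies all excess risks, and all the rates above, by $\tau$. \emph{In the algorithms, lemmas, propositions and proofs we therefore take $\tau=R=1$.} There we write $F=F_1$ and $C=e^H$, so that $h=\min\{1,L,H\}$ and $\mu\le L$.

\paragraph{Roadmap.}
Section~\ref{sec:upper} presents the mechanism and its empirical risk. Section~\ref{sec:lower} gives matching lower bounds, and Section~\ref{sec:pop} treats the population risk. Appendix~\ref{app:table} compares the rates, and the remaining appendices contain the proofs.

\section{Excess Risk Bounds for the Two-Temperature Mechanism}\label{sec:upper}

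\subsection{The mechanism on a small ball}
Put
\[
y(w,x)=e^{f(w,x)-H}\in[1/C,1],\qquad u(w,x)=\sqrt{y(w,x)},\qquad \Phi(w,X)=\sum_i y(w,x_i).
\]
Then $F(\cdot,X)$ equals $\log\Phi(\cdot,X)$ plus a constant, and $\Phi\ge N$. Fix a center $w_0\in B(0,1)$, a radius $r>0$, and a unit vector $\ax$ with $w_0\in\R\ax$. Define a domain, its slices, and a regularizer:
\begin{gather*}
\KK=B(0,1)\cap B(w_0,r),\qquad \KK_t=\{w\in\KK:\langle w,\ax\rangle=t,\ \|w\|<1\},\\
\psi(w)=-\log(1-\|w\|^2)+\frac{\|w-w_0\|^2}{r^2}.
\end{gather*}
Integrals over $\KK_t$ use $(d-1)$-dimensional volume, which is a point mass when $d=1$.

\begin{algorithm}[ht]
\caption{Two-Temperature Exponential Mechanism}\label{alg:sample}
\begin{algorithmic}[1]
\Require Data set $X$, center $w_0$, radius $r$, temperature $T>0$.
\State Let $V_X(w)=\Phi(w,X)/T+\psi(w)$ and $Z_X(t)=\int_{\KK_t}e^{-d\,V_X}$.
\State Draw $t$ with density proportional to $Z_X(t)^{1/d}$.
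\State Draw $w\in\KK_t$ with density proportional to $e^{-d\,V_X(w)}$, and \Return $w$.
\end{algorithmic}
\end{algorithm}

Our first lemma says that a loss varies less within a slice than across slices. Set
\[
a=\min\{h,\ r\sqrt{Lh}\},\qquad b=\min\{h,\ rL\},\qquad J(w,w')=\psi(w)+\psi(w')-2\psi\Big(\frac{w+w'}2\Big),
\]
and note that $a\le b\le1$.

\begin{lemma}\label{lem:slice}
Let $u=u(\cdot,x)$ for any record $x$.\\
a) The oscillation of $u$ on $\KK$ is at most $b$.\\
b) If $w,w'$ lie in the same slice, then $|u(w)-u(w')|\le4a$ and $(u(w)-u(w'))^2\le8a^2J(w,w')$.
\end{lemma}

As a consequence, the dimension-dependent factor $k$ multiplies only the smaller quantity $a$.

\begin{proposition}\label{prop:local}
Let $w$ be the output of Algorithm~\ref{alg:sample}.\\
a) If $T\ge32(ak+b/\varepsilon)$, then the algorithm is $(\varepsilon,\delta)$-DP.\\
b) For every $T>0$, we have $\E\Phi(w,X)\le\min_\KK\Phi(\cdot,X)+4T$. Hence
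\[
\E F(w,X)-\min_{\KK}F(\cdot,X)\le\log(1+4T/N).
\]
\end{proposition}

\subsection{Convex and strongly convex losses}
For convex losses, one call on the whole ball suffices. For strongly convex losses, we first localize, in the spirit of \cite{BST14,FKT20}. Our preliminary solutions are accurate only in expectation, so we compare two of them before trusting one. Distance tests of this kind go back to \cite{NY83}. In Algorithm~\ref{alg:full}, $\Lambda=\Lt+\Lr$, and $\Gamma$ is a large absolute constant. Each call to Algorithm~\ref{alg:sample} uses the smallest temperature allowed by Proposition~\ref{prop:local}a.

\begin{algorithm}[ht]
\caption{Localized Two-Temperature Mechanism}\label{alg:full}
\begin{algorithmic}[1]
\Require Data set $X$, privacy parameters $(\varepsilon,\delta)$.
\State If $\mu N\le4Lk$, \Return the output of Algorithm~\ref{alg:sample} with $w_0=0$ and $r=1$.
\State Run Algorithm~\ref{alg:full} three times independently with parameters $(\varepsilon/4,\delta/4)$, obtaining $w_1,w_2,w_3$.
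\State Let $\Lambda'$ be the value of $\Lambda$ for these runs, and put $r=\sqrt{\Gamma\Lambda'/\mu}$.
\State Put $w_0=w_1$ if $\|w_1-w_2\|\le r$, and $w_0=w_3$ otherwise.
\State \Return the output of Algorithm~\ref{alg:sample} with center $w_0$, radius $r$ and parameters $(\varepsilon/4,\delta/4)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $f\in\mathcal F$ and $\tau>0$. Algorithm~\ref{alg:full} is $(\varepsilon,\delta)$-DP, and its expected excess empirical risk is $O\big(\frac1\tau\log(1+\tau(\Lt+\Lr))\big)$. Consequently,
\[
\Me\lesssim\Psi(\Lt+\Lr).
\]
\end{theorem}

There are two competing bounds. Output perturbation gives $O\big(\frac{L^2}\mu\frac kN\big)$ without a smoothness bound \cite[Theorem 5.1]{LR21}. A stronger competitor runs an optimal private ERM algorithm \cite{BST14,GLL22} on the losses $e^{\tau f}$, which are $\tau LC_\tau$-Lipschitz and $\tau\mu$-strongly convex. We call this the \emph{black-box reduction}. It yields $\Lt$ with $h$ replaced by $LR$. Theorem~\ref{thm:upper} improves that term by the factor
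\[
LR/h=\max\{1,\ \tau LR,\ LR/H\}.
\]
This factor is at most $\max\{1,\log C_\tau\}$ when $LR\le H$, and it is unbounded in general.

\section{Matching Lower Bounds}\label{sec:lower}
Our lower bounds need the following conditions, in which $c_0>0$ is a small absolute constant.

\begin{assumption}\label{ass}
$n,d\ge2$, \ $\delta\le c_0/n^2$, \ and \ $16\mu R^2\le\min\{LR,H\}$.
\end{assumption}

Up to its constant, the last condition says only that $\mathcal F$ is nonempty.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, $\Me\gtrsim\Psi(\Lt+\Lr)$ for every $\tau>0$. The same bound holds against all $(3\varepsilon,40\delta)$-DP algorithms.
\end{theorem}

The hard data sets contain a few ``heavy'' records with large losses, which push the solution inwards. The remaining ``light'' records push it outwards. At a point of depth about $h/L$ below the boundary, the two forces cancel exactly under the tilted weights. What remains is a private mean estimation problem, to which we apply fingerprinting \cite{BUV14} with repeated records \cite{SU16}.

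Two special cases of the rate have simple forms.

\begin{corollary}\label{cor:emp}
Suppose that Assumption~\ref{ass} holds.\\
a) If $\mu=0$, $H\le LR$ and $k\le n$, then
\[
\Me\asymp\frac1\tau\log\Big(1+\frac kn\,(e^{\tau H}-1)\Big).
\]
b) If $\mu>0$ and $N\ge\frac{L}{\mu R}\max\{k,\frac{LR}{h\varepsilon}\}$, then
\[
\Me\asymp\frac{L^2}{\mu}\cdot\frac{C_\tau^2}{\varepsilon^2n^2}\Big(1+\frac h{LR}\,d\min\{d,\log(1/\delta)\}\Big).
\]
\end{corollary}

The expression in part a) is the tilted risk of a model that gives loss $H$ to $k$ people and loss $0$ to everyone else. Part b) shows that a large tilt divides the dimension-dependent term by $\tau LR$. The rate can also change slope more than once. If $\mu>0$ and $1\ll(\varepsilon k)^2\ll LR/h$, then as $n$ grows it decays successively like $1/n$, $1/n^2$, $1/n$ and $1/n^2$.

\begin{remark}[The power of $C_\tau$]\label{rem:power}
For smooth losses and $\delta=0$, \cite[Theorem 5.2]{LR21} states the bound $O\big(\kappa_\tau\frac{L^2C_\tau}{\mu}(\frac d{\varepsilon n})^2\big)$, where $\kappa_\tau$ is the condition number of $F_\tau$. No $\varepsilon$-DP algorithm can achieve this. Appendix~\ref{app:power} gives instances in their class with $\kappa_\tau,L^2/\mu=O(1)$ and excess risk $\Omega\big(C_\tau^2(\frac d{\varepsilon n})^2\big)$. Their sensitivity bound is proportional to $C_\tau$ and enters their argument squared, so the factor should read $C_\tau^2$.
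\end{remark}

\section{From Tilted Empirical Risk to Tilted Population Risk}\label{sec:pop}
Now let $X\sim\DD^n$. At a suitable temperature, Algorithm~\ref{alg:sample} has population risk of the same order as its empirical risk bound.

\begin{proposition}\label{prop:gen}
Let $w_0$ and $r$ be fixed, and suppose that
\[
T\ge32b,\qquad T\ge\min\{a\sqrt N,d\},\qquad T\ge\min\{b\sqrt N,1\}.
\]
Then the output $w$ of Algorithm~\ref{alg:sample} satisfies
\[
\E F(w,\DD)-\min_\KK F(\cdot,\DD)\le\log\big(1+O(T/N)\big).
\]
\end{proposition}

The proof is a leave-one-out stability argument. It bounds the effect of a record \emph{relative} to that record's own loss, which avoids extra factors of $C_\tau$.

The population version of Algorithm~\ref{alg:full} differs in three ways. It takes $\Lambda=\Lt+\Lr+\Ls$. Its temperatures are the smallest that satisfy both Proposition~\ref{prop:local}a and Proposition~\ref{prop:gen}. Finally, its four calls in lines 2 and 5 use disjoint blocks of $\lfloor n/4\rfloor$ records, each with the full parameters $(\varepsilon,\delta)$.

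\begin{theorem}\label{thm:pop}
Let $\tau>0$, and suppose that $\mu=0$ or $LR\le H$.\\
a) $\Mp\lesssim\Psi(\Lt+\Lr+\Ls)$.\\
b) Under Assumption~\ref{ass}, $\Mp\gtrsim\Psi(\Lt+\Lr+\Ls)$. If moreover $N\ge1$, then even non-private algorithms have worst-case excess risk $\Omega(\Ls)$.
\end{theorem}

\begin{corollary}\label{cor:pop}
Suppose that Assumption~\ref{ass} holds, $\mu=0$, $\tau\ge1/\min\{LR,H\}$ and $k\le N$. Then
\[
\Mp\asymp\frac{k+\min\{d,\sqrt N\}}{\tau N},
\]
and the non-private minimax risk is of order $\min\{d,\sqrt N\}/(\tau N)$.
\end{corollary}

In ordinary stochastic convex optimization, the statistical error $LR/\sqrt n$ dominates once $n\ge k^2$, so privacy is eventually free \cite{BFTT19}. Corollary~\ref{cor:pop} shows that tilting changes this. Pure privacy costs a factor $\Omega(1/\varepsilon)$ however large $n$ is. For large $n$, approximate privacy is free exactly when $k\lesssim d$.

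The fast entry $d/(\tau N)$ reflects the fact that a bounded log-convex function is exp-concave. Non-private rates of order $d/n$ for exp-concave losses are known with smoothness assumptions or logarithmic factors \cite{KL15,Meh17}. The black-box reduction to private stochastic convex optimization \cite{BFTT19,FKT20,ALD21} misses this entry. Its other two statistical terms exceed those of $\Ls$ by the factors $\sqrt{C_\tau}\,LR/h$ and $C_\tau LR/h$.

\appendix

\section{Summary Table of Excess Risk Bounds}\label{app:table}
The table assumes $1/\tau\le LR\le H$ and $k\le N$. The strongly convex rows show the bounds for large $N$. Logarithmic factors that the black-box reduction may incur when $\delta=0$ are omitted.

\begin{center}\small
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & \cite[Thm.~5.1]{LR21} & Black-box reduction & This paper (tight)\\ \hline\hline
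Convex, empirical & -- & $\dfrac{LRk}N$ & $\dfrac k{\tau N}$\\ \hline
\quad added for population & -- & $\dfrac{LR\sqrt{C_\tau}}{\sqrt N}$ & $\dfrac{\min\{d,\sqrt N\}}{\tau N}$\\ \hline
Strongly convex, empirical & $\dfrac{L^2k}{\mu N}$ & $\dfrac{L^2k^2}{\mu N^2}$ & $\dfrac{L^2}{\mu N^2}\Big(\dfrac{k^2}{\tau LR}+\dfrac1{\varepsilon^2}\Big)$\\ \hline
\quad added for population & -- & $\dfrac{L^2C_\tau}{\mu N}$ & $\dfrac{\min\{d,L/(\mu R)\}}{\tau N}$\\ \hline
\end{tabular}
\end{center}

\section{Proofs of Results in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:slice}}
The function $u=e^{(f-H)/2}$ is convex and $(L/2)$-Lipschitz, with values in $[e^{-H/2},1]$. So its oscillation on $B(0,1)$ is at most $h$. Part a) follows because $\KK$ has diameter at most $2r$. For part b) there are two cases. Both summands of $\psi$ are convex, so each contributes a nonnegative amount to $J$.

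\emph{Case $a=h$.} The first claim is clear. For the second, we may assume that $u(w')-u(w)=\theta h$ with $\theta\in(0,1]$. The line $w_s=w+s(w'-w)$ meets the unit sphere at two parameters $s_-<0$ and $s_+>1$. By convexity, $h\ge u(w_{s_+})-u(w)\ge s_+\theta h$, so $s_+\le1/\theta$. Now $1-\|w_s\|^2$ is a positive multiple of $(s_+-s)(s-s_-)$, and $-\log(s-s_-)$ is convex. Therefore
\[
J(w,w')\ge-\log\frac{s_+(s_+-1)}{(s_+-1/2)^2}\ge\frac1{(2s_+-1)^2}\ge\frac{\theta^2}4 .
\]
This gives $(u(w)-u(w'))^2\le4a^2J(w,w')$.

\emph{Case $a=r\sqrt{Lh}<h$.} Here $Lr\le\sqrt{Lh}$. Let $\gamma\ne0$ be a subgradient of $u$ at a point $w$ of the slice, and write $\gamma=\gamma_1\ax+\gamma_\perp$ with $\gamma_\perp\perp\ax$. The component of $w$ orthogonal to $\ax$ has norm at most $\|w-w_0\|\le r$. Comparing $u(w)$ with $u(\gamma/\|\gamma\|)$ gives
\[
h\ge\|\gamma\|-\langle\gamma,w\rangle\ge\|\gamma\|-|\gamma_1|-r\|\gamma_\perp\|\ge\frac{\|\gamma_\perp\|^2}{L}-r\|\gamma_\perp\|,
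\]
where the last step uses $\|\gamma\|+|\gamma_1|\le L$. Hence $\|\gamma_\perp\|\le\sqrt{Lh}+Lr\le2\sqrt{Lh}$, so $u$ is $2\sqrt{Lh}$-Lipschitz on the slice. Both claims now follow from $\|w-w'\|\le2r$ and $J(w,w')\ge\|w-w'\|^2/(2r^2)$. \qed

\subsection{Concentration on a slice}
We use the Pr\'ekopa--Leindler inequality (see \cite{BL00}): if nonnegative measurable functions on a Euclidean space satisfy $\sqrt{g_1(w)g_2(w')}\le g(\frac{w+w'}2)$ for all $w,w'$, then $\int g_1\int g_2\le(\int g)^2$.

\begin{lemma}\label{lem:conc}
Let $\nu$ be the distribution in line 3 of Algorithm~\ref{alg:sample}, for any data set and any $t$ with $Z_X(t)>0$. Put $D=d/(8a^2)$.\\
a) For $\varphi=y(\cdot,x')-y(\cdot,x)$ and $\lambda\in\R$, we have $\log\E_\nu e^{\lambda(\varphi-\E_\nu\varphi)}\le4\lambda^2/D$.\\
b) For $y=y(\cdot,x)$ and $0<\alpha<D$, we have $\log\E_\nu e^{\alpha y}\le\frac{\alpha}{1-\alpha/D}\,\E_\nu y$.
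\end{lemma}

\begin{proof}
Since $\Phi$ is convex, the density satisfies $\nu(w)\nu(w')e^{dJ(w,w')}\le\nu(\frac{w+w'}2)^2$. Applying Pr\'ekopa--Leindler to $g_i=e^{\phi_i}\nu$ and $g=\nu$ shows that
\begin{equation}\label{eq:PL}
\phi_1(w)+\phi_2(w')\le dJ(w,w')\ \text{ on }\KK_t\times\KK_t\quad\Longrightarrow\quad\log\E_\nu e^{\phi_1}\le-\log\E_\nu e^{\phi_2}\le-\E_\nu\phi_2 .
\end{equation}
By Lemma~\ref{lem:slice}, $D(u(w)-u(w'))^2\le dJ(w,w')$ for every record.

a) Since $u\le1$, we have $\lambda(\varphi(w)-\varphi(w'))\le4|\lambda|\sqrt{dJ/D}\le dJ+4\lambda^2/D$. Apply \eqref{eq:PL} with $\phi_1=\lambda\varphi$ and $\phi_2=-\lambda\varphi-4\lambda^2/D$.

b) Define $\alpha'$ by $1/\alpha=1/\alpha'+1/D$. By Cauchy--Schwarz, $\alpha u(w)^2\le\alpha'u(w')^2+D(u(w)-u(w'))^2$. Apply \eqref{eq:PL} with $\phi_1=\alpha y$ and $\phi_2=-\alpha'y$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}
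a) Let $X,X'$ differ in one record. Put $\varphi=\Phi(\cdot,X')-\Phi(\cdot,X)$ and $\beta=d/T$. By Lemma~\ref{lem:slice}, $\varphi$ has oscillation at most $4b$ on $\KK$, and at most $16a$ on each slice.

For every $t$ in the common support, $\frac1d\log\frac{Z_X(t)}{Z_{X'}(t)}$ lies between $\min_\KK\varphi/T$ and $\max_\KK\varphi/T$. So line 2 is $(4b/T,0)$-DP, and $4b/T\le\varepsilon/2$.

Given $t$, the privacy loss of line 3 at $w$ is $\beta\varphi(w)+\log\E_\nu e^{-\beta\varphi}$, where $\nu$ is the distribution under $X$. If $\log(1/\delta)\ge d$, then $k=d/\varepsilon$, and the loss is at most $16a\beta\le\varepsilon/2$. Otherwise, put
\[
\sigma=\frac{4\beta^2}D=\frac{32a^2d}{T^2}\le\frac{\varepsilon^2}{32\log(1/\delta)} .
\]
By Lemma~\ref{lem:conc}a, the loss is at most $\beta(\varphi(w)-\E_\nu\varphi)+\sigma$. By the same lemma and a Chernoff bound, this is at most $2\sqrt{\sigma\log(1/\delta)}+\sigma\le\varepsilon/2$ with probability at least $1-\delta$ under $\nu$. So line 3 is $(\varepsilon/2,\delta)$-DP, and composition gives the claim.

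b) We adapt the scaling argument for Gibbs distributions \cite{KV06}. Let $\hat w$ minimize $\Phi$ on $\KK$, and put $U=(\Phi-\Phi(\hat w))/T\ge0$. Define
\[
Z_s(t)=\int_{\KK_t}e^{-d(sU+\psi)},\qquad \mathcal Z(s)=\int Z_s(t)^{1/d}\,dt .
\]
Since $U$ is bounded, we may differentiate under the integrals, which gives $(\log\mathcal Z)'(1)=-\E U(w)$.

For $\lambda\in(0,1)$, consider the map $w\mapsto w_\lambda=\hat w+\lambda(w-\hat w)$. It sends $\KK_t$ into $\KK_{t_\lambda}$, where $t_\lambda=\lambda t+(1-\lambda)\langle\hat w,\ax\rangle$, and it scales volumes in slices by $\lambda^{d-1}$. Convexity gives
\[
U(w_\lambda)\le\lambda U(w),\qquad 1-\|w_\lambda\|^2\ge\lambda(1-\|w\|^2),\qquad \|w_\lambda-w_0\|^2\le\|w-w_0\|^2+(1-\lambda)r^2 .
\]
Since $1-\lambda\le-\log\lambda$, the last two inequalities give $\psi(w_\lambda)\le\psi(w)-2\log\lambda$. Hence $Z_{1/\lambda}(t_\lambda)\ge\lambda^{3d}Z_1(t)$, and so $\mathcal Z(1/\lambda)\ge\lambda^4\mathcal Z(1)$. Letting $\lambda\uparrow1$ yields $\E U(w)\le4$. The bound on $F$ follows from Jensen's inequality and $\Phi(\hat w)\ge N$. \qed

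\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Primes denote the parameters of the calls in lines 2 and 5. We have $4k\le k'\le8k$, so the recursion terminates and $\Lambda'\le64\Lambda$. Privacy follows from composition, by induction. We prove by induction that the expected excess risk is at most $c_1\Lambda$, for an absolute constant $c_1$.

\emph{Base case: $\mu N\le4Lk$.} Here $a=b=h$ and $T\le64hk\le256N\Lt$. By Proposition~\ref{prop:local}b, the excess risk is at most $\log(1+O(\Lambda))$.

\emph{Inductive step.} The function $F-\frac\mu2\|\cdot\|^2$ is a log-average-exponential of convex functions, so $F$ is $\mu$-strongly convex. Let $w^*$ minimize $F$ on $B(0,1)$. Put $\EE_i=F(w_i)-F(w^*)$ and $\theta=\mu r^2/8$. By strong convexity, $\EE_i\le\theta$ implies $\|w_i-w^*\|\le r/2$. We claim that
\begin{equation}\label{eq:loc}
\min_\KK F-F(w^*)\le\frac{\EE_1\EE_2+\EE_1\EE_3+\EE_2\EE_3}\theta .
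\end{equation}
Suppose first that $\|w_1-w_2\|\le r$. If $\EE_1\le\theta$, then $w^*\in\KK$ and the left side is zero. If $\EE_1>\theta$, then the left side is at most $\EE_2\le\EE_1\EE_2/\theta$, because $w_2\in\KK$. Suppose instead that $\|w_1-w_2\|>r$. Then $\EE_1+\EE_2>\theta$, and the left side is at most $\EE_3$. This proves \eqref{eq:loc}. By independence and induction, its right side has expectation at most $24c_1^2\Lambda'/\Gamma$.

Next we bound the temperature in line 5. By the choice of $r$,
\begin{equation}\label{eq:temp}
\frac{ak'}{N'}=\min\Bigg\{\frac{hk'}{N'},\ \sqrt{\Gamma\Lambda'\cdot\frac{Lh}{\mu}\frac{k'^2}{N'^2}}\Bigg\}\le\sqrt\Gamma\,\Lambda',
\end{equation}
because one of the two entries of $\Lt'$ is at most $\Lambda'$. The same argument with $\Lr'$ gives $b/(\varepsilon'N')\le\sqrt\Gamma\Lambda'$. Thus $T/N'\lesssim\sqrt\Gamma\Lambda'$. By Proposition~\ref{prop:local}b, the total expected excess risk is at most
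\[
64\Big(\frac{24c_1^2}\Gamma+O(\sqrt\Gamma)\Big)\Lambda .
\]
With $\Gamma=3072c_1$, this is $(c_1/2+O(\sqrt{c_1}))\Lambda$, which is at most $c_1\Lambda$ when $c_1$ is large enough.

Outside the base case we have $N>4k$, so $\Lambda\le3$ and $\Lambda\asymp\log(1+\Lambda)$. Hence the excess risk is $O(\log(1+\Lambda))$ in both cases. Finally, the algorithm that always outputs $0$ has excess risk at most $\min\{L,H\}$. This gives the bound on $\Me$. \qed

\section{Proofs of Results in Section~\ref{sec:lower}}
We use group privacy in the following form. If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $X,X'$ differ in $s$ records, then $\PP(\mathcal A(X)\in E)\le e^{s\varepsilon}(\PP(\mathcal A(X')\in E)+s\delta)$.

\subsection{Private algorithms cannot find a common direction}

\begin{lemma}\label{lem:fp}
Let $n\ge2$, $\delta\le c_0/n^2$ and $m\ge1$. There is an integer $j\le n/2$ with
\[
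j\gtrsim\min\big\{n,\ \sqrt{m\min\{m,\log(1/\delta)\}}/\varepsilon\big\}
\]
and the following property. Consider any $(3\varepsilon,40\delta)$-DP algorithm that maps $j$ unit vectors in $\R^m$ to some $z\in\R^m$. Then there are an input $x_1,\dots,x_j$, with mean $\bar x$, and a unit vector $x_0$, such that
\[
\langle x_i,x_0\rangle\ge1/4\ \text{ for all }i,\qquad\text{and}\qquad\PP\big(\langle\bar x,z\rangle\le\|z\|/8\big)\gtrsim1 .
\]
\end{lemma}

\begin{proof}
Let $c=1/256$. Suppose first that $m<c^{-2}$. Take $j=\min\{\lceil1/\varepsilon\rceil,\lfloor n/2\rfloor\}$. Let the inputs, and $x_0$, all equal the first basis vector or all equal its negative. By group privacy, $\PP_-(z_1>0)\ge e^{-6}\PP_+(z_1>0)-40j\delta$. So for small $c_0$, one of $\PP_+(z_1\le0)$ and $\PP_-(z_1>0)$ is at least an absolute constant.

Now let $m\ge c^{-2}$. After normalizing nonzero outputs, we may assume $\|z\|\in\{0,1\}$. Put
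\[
l=\min\{c^2m,\log(1/\delta)\},\qquad s=\min\Big\{\Big\lceil\frac l{12\varepsilon}\Big\rceil,\Big\lfloor\frac n2\Big\rfloor\Big\},\qquad G=\Big\lfloor\min\Big\{c\sqrt{\frac ml},\frac n{2s}\Big\}\Big\rfloor .
\]
All three are at least $1$, and $j=Gs$ has the stated size. Draw $p$ uniformly from $[-1,1]^m$. Given $p$, draw $\zeta_1,\dots,\zeta_G\in\{\pm1\}^m$ independently, with independent coordinates and mean $p$. The input consists of $s$ copies of each $\zeta_i/\sqrt m$.

By Laplace's rule of succession, $\E[p\mid\zeta]=\sum_i\zeta_i/(G+2)$. Since $z$ depends on $p$ only through $\zeta$,
\begin{equation}\label{eq:fp}
\E\langle\bar x,z\rangle=\frac{G+2}{2G\sqrt m}\sum_{i=1}^G\E\langle\zeta_i-p,z\rangle .
\end{equation}
Replacing all copies of $\zeta_i$ by a fixed vector makes the output independent of $\zeta_i$ given $p$. Also $3\varepsilon s\le l/4+3$. So Hoeffding's inequality and group privacy give
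\[
\PP(\langle\zeta_i-p,z\rangle>t)\le e^{l/4+3-t^2/2}+\delta_s,\qquad\text{where }\delta_s=40s\delta e^{l/4+3}\le40e^3s\delta^{3/4}.
\]
Integrating over $0\le t\le2\sqrt m$ yields
\[
\E\langle\zeta_i-p,z\rangle\le\sqrt{l/2+6}+2+2\sqrt m\,\delta_s\le5\sqrt l+2\sqrt m\,\delta_s .
\]
By \eqref{eq:fp}, $\E\langle\bar x,z\rangle\le8c+60e^3n\delta^{3/4}\le1/16$ for small $c_0$. Since $\langle\bar x,z\rangle\ge-1$, Markov's inequality gives $\PP(\langle\bar x,z\rangle\le1/8)\ge1/18$.

Take $x_0=\mathrm{sign}(p)/\sqrt m$. Each $\langle\zeta_i/\sqrt m,x_0\rangle$ is an average of $m$ independent signs with mean $1/2$. So the probability that one of these is below $1/4$ is at most $Ge^{-m/32}\le1/36$. Hence some realization of $(p,\zeta)$ satisfies the margin condition and has $\PP(\langle\bar x,z\rangle\le1/8)\ge1/36$.
\end{proof}

\subsection{The hard losses}\label{app:hard}
Fix a fraction $\pi\in(0,1/2]$ of heavy records and a number $0<g\le\min\{L,H/4\}$. Choose the largest $\omega\in[0,H-2g]$ for which
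\[
q:=\frac{\pi e^\omega}{1-\pi+\pi e^\omega}\le\frac12 .
\]
Then $q\ge\frac12\min\{1,\pi Ce^{-2g}\}$. Put
\[
K=\min\Big\{L,\frac H{2q}\Big\},\qquad\rho_0=\frac gK\le1,\qquad\lambda=\frac{\sqrt{Kg}}8,\qquad w^\circ=(1-\rho_0,0,\dots,0).
\]
Fix a curvature $M$ with $\mu\le M\le\min\{K,H\}/16$. This is possible under Assumption~\ref{ass}, since $K\ge\min\{L,H\}$. Write $w-w^\circ=v=(v_1,z)$, with $z\in\R^{d-1}$.

There is one light record. There is also a heavy record for each $\xi=(\xi_1,\xi_\perp)$ with $|\xi_1|\le K/8$ and $\|\xi_\perp\|\le\lambda$. Their losses are
\begin{align*}
f(w,\text{light})&=\tfrac M2\|v\|^2+g+\ell_{\text{light}}(v), & \ell_{\text{light}}(v)&=-\tfrac q{1-q}\tfrac K4v_1,\\
f(w,\xi)&=\tfrac M2\|v\|^2+\max\{0,\ g+\omega+\ell_\xi(v)\}, & \ell_\xi(v)&=\tfrac K4v_1-\langle\xi,v\rangle .
\end{align*}

\begin{lemma}\label{lem:hard}
This loss belongs to $\mathcal F$. Consider a data set or distribution in which heavy records have mass $\pi$ and conditional mean $\bar\xi$. Let $Q$ be the same distribution, reweighted so that heavy records have mass $q$.\\
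a) For all $w$,
\[
F(w)-F(w^\circ)\ge\tfrac M2\|v\|^2-q\langle\bar\xi,v\rangle .
\]
b) If $|v_1|\le\rho_0$ and $\|z\|\le\sqrt{\rho_0}$, then $F(w)-F(w^\circ)=\frac M2\|v\|^2+\log\E_Qe^{\ell(v)}$. If also $g\le1$, then
\[
F(w)-F(w^\circ)\le\tfrac M2\|v\|^2-q\langle\bar\xi,v\rangle+\E_Q\ell(v)^2 .
\]
\end{lemma}

\begin{proof}
The losses are $M$-strongly convex, and their Lipschitz constant is at most $2M+K/2\le L$. On the ball, $-2\le v_1\le\rho_0$. So $-g/4\le\ell_{\text{light}}\le qK\le H/2$, and the light loss lies in $[0,\,H/8+H/4+H/2]$.

For the heavy losses, let $\rho=\rho_0-v_1\ge0$, which is one minus the first coordinate of $w$. On the ball, $\|z\|^2\le2\rho$ and $\|v\|^2\le\rho_0+2\rho$. Hence
\[
\frac M2\|v\|^2+\ell_\xi(v)\le\Big(\frac g{32}+\frac{K\rho}{16}\Big)+\Big(\frac{3g}8-\frac{K\rho}8+\frac{\sqrt{2Kg\rho}}8\Big)\le\frac{13g}{32}+\frac g8\le g .
\]
Thus $0\le f(w,\xi)\le\max\{2M,2g+\omega\}\le H$.

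The tilted weights at $w^\circ$ are exactly $Q$. So $F(w)-F(w^\circ)\ge\frac M2\|v\|^2+\log\E_Qe^{\ell(v)}$, with equality if no heavy loss is truncated at zero. The terms $\frac K4v_1$ cancel under $Q$, so $\E_Q\ell(v)=-q\langle\bar\xi,v\rangle$. Jensen's inequality now gives a). Under the conditions of b), every record has $|\ell(v)|\le g/2$, so there is no truncation. The last claim follows from $e^s\le1+s+s^2$ for $|s|\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
By subadditivity of $\Psi$, we may treat the two terms separately. In each case we use $j$ heavy and $n-j$ light records, with $j$ from Lemma~\ref{lem:fp}. Thus $\pi=j/n$ and $\pi C=j/N$.

\paragraph{The tangential term.}
Take $m=d-1$, heavy records $\xi_i=(0,\lambda x_i)$, and $M=\max\{\mu,qK/8\}$. Apply Lemma~\ref{lem:fp} to the component $z$ of the algorithm's output, and fix the input it provides. By Lemma~\ref{lem:hard}a, with constant probability the output satisfies
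\[
F(w)-F(w^\circ)\ge\frac M2\|z\|^2-\frac{q\lambda}8\|z\|\ge-\frac{q^2\lambda^2}{128M}.
\]
For comparison, take $v=\big((1-q)\lambda t/K,\ tx_0\big)$ with $t=q\lambda/(8M)$. Then $t\le\lambda/K=\sqrt{\rho_0}/8$ and $0\le v_1\le\min\{t,\rho_0/64\}$. So $w^\circ+v$ lies in the ball and satisfies the conditions of Lemma~\ref{lem:hard}b. By the margin condition, every record in the data set, light or heavy, has $\ell(v)\le-q\lambda t/4$. Hence
\[
\min F-F(w^\circ)\le Mt^2-\frac{q\lambda t}4=-\frac{q^2\lambda^2}{64M}.
\]
The excess risk is always nonnegative, so its expectation is at least a constant times
\begin{equation}\label{eq:tan}
\frac{q^2Kg}M\gtrsim g\min\Big\{q,\ \frac{q^2L}\mu\Big\},
\end{equation}
where we used the definitions of $K$ and $M$, and $H\ge16\mu$.

We have $\pi C\gtrsim\min\{k/N,C\}$. The choice $g=h/4$ gives $q\gtrsim\min\{1,k/N\}$, so \eqref{eq:tan} is $\gtrsim\min\{h,\Lt\}$. This is $\gtrsim\Psi(\Lt)$ if $h<1$, because then $h=\min\{L,H\}$. It is also $\gtrsim\Psi(\Lt)$ if $h=1$ and $\Psi(\Lt)$ is at most a large absolute constant.

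In the remaining case, $L$, $H$ and $\log(1+k/N)$ all exceed that constant. Then $\log(\pi C)\gtrsim\min\{H,\log(1+k/N)\}$. Choose $g=\min\{L,H/4,\frac12\log(\pi C)\}$. Now $q=1/2$, and \eqref{eq:tan} is $\gtrsim g\gtrsim\Psi(\Lt)$.

\paragraph{The radial term.}
If $\Lr>h$, then $\varepsilon N<1$, so $\Lt=hk/N\ge\Lr$ and there is nothing to prove. Otherwise take $m=1$, heavy records $\xi_i=(Kx_i/8,0)$, $g=h/4$ and $M=\mu$. Then $q\gtrsim\min\{1,1/(\varepsilon N)\}$.

Apply Lemma~\ref{lem:fp} to the component $v_1$ of the output. It gives an input in which all $x_i$ equal some $x_0\in\{\pm1\}$, and $x_0v_1\le0$ with constant probability. On that event, $F(w)\ge F(w^\circ)$ by Lemma~\ref{lem:hard}a. On the other hand, let $v=(x_0t,0)$ with $0\le t\le\rho_0$. Since $Kt\le g\le1/4$,
\[
\E_Q\ell(v)^2\le q\Big(\frac{3Kt}8\Big)^2+q\Big(\frac{Kt}4\Big)^2\le\frac{qKt}{16}.
\]
Lemma~\ref{lem:hard}b gives $\min F-F(w^\circ)\le\mu t^2/2-qKt/16$. Taking $t=\min\{\rho_0,qK/(16\mu)\}$ shows that the expected excess risk is
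\[
\gtrsim\min\Big\{qg,\ \frac{q^2K^2}\mu\Big\}\gtrsim\min\Big\{qh,\ \frac{q^2L^2}\mu\Big\}\gtrsim\min\{h,\Lr\}=\Lr .
\]
Here we used $\min\{L,H\}^2/\mu\ge h$. \qed

\medskip
Corollary~\ref{cor:emp} follows by substitution. For part a), note that $\tau hC_\tau\asymp C_\tau-1$ and $\Lr\le\Lt$. For part b), the second entries of $\Lt$ and $\Lr$ are the active ones, and both are at most $h$.

\subsection{Proof of Remark~\ref{rem:power}}\label{app:power}
Use the tangential instance with $L=1$, $\mu=1/16$, $H\ge1$, $g=1/4$, $\delta=0$ and $N\ge k$. Then $K=1$ and $M=\mu$. Remove the truncation at zero and regard the losses as functions on $\R^d$. Each is $\frac1{32}\|w-w^\circ\|^2$ plus an affine function of slope at most $1/2$. So for every data set, the unconstrained minimizer of $F$ lies within distance $8$ of $w^\circ$.

On $B(0,9)$ the losses are $O(1)$-Lipschitz and have range at most $H+O(1)$. Hence the instance satisfies the hypotheses of \cite{LR21}, with $\kappa_\tau=O(1)$ and $C_\tau\lesssim e^H$. Parts a) and b) of Lemma~\ref{lem:hard} remain valid on $\R^d$. Therefore \eqref{eq:tan} gives excess risk $\Omega\big(e^{2H}(\frac d{\varepsilon n})^2\big)$, and $H$ may be arbitrarily large. \qed

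\section{Proofs of Results in Section~\ref{sec:pop}}

\subsection{Proof of Proposition~\ref{prop:gen}}
We use an elementary fact. Let $\phi$ have oscillation at most $1$, and let $\nu_s\propto e^{s\phi}\nu$ for $s\in[0,1]$. Then
\begin{equation}\label{eq:tilt}
\nu_s\le e\,\nu\qquad\text{and}\qquad\E_{\nu_1}\phi-\E_\nu\phi=\int_0^1\Var_{\nu_s}(\phi)\,ds\le e\Var_\nu(\phi).
\end{equation}
Draw one more record $x_{n+1}\sim\DD$. Write $y=y(\cdot,x_{n+1})$ and $\beta=d/T$. Let the subscripts $0$ and $1$ refer to the randomness of Algorithm~\ref{alg:sample}, run with the same $T$ on the first $n$ records and on all $n+1$ records, respectively. An unsubscripted $\E$ averages over the records. Put $Y(w)=\E_{x\sim\DD}\,y(w,x)$ and $Y^*=\min_\KK Y$. Since $Y^*\ge1/C$, we have $1/n\le Y^*/N$. By Jensen's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
\E\,\E_0y\le Y^*\big(1+O(T/N)\big).
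\end{equation}

\emph{Step 1: mean and variance on the training set.} Exchangeability and Proposition~\ref{prop:local}b give
\begin{equation}\label{eq:mean}
\E\,\E_1y\le Y^*+\frac{4T}{n+1}\le Y^*(1+4T/N).
\end{equation}
Let $\hat w$ minimize $\Phi$ on $\KK$ for the $n+1$ records. Log-convexity gives $y(\frac{w+\hat w}2,x)\le u(w,x)u(\hat w,x)$. As in the midpoint argument for maximum likelihood \cite{vdG93}, it follows that
\[
\sum_i\big(u(w,x_i)-u(\hat w,x_i)\big)^2\le\Phi(w)+\Phi(\hat w)-2\Phi\Big(\frac{w+\hat w}2\Big)\le\Phi(w)-\Phi(\hat w).
\]
Since $u\le1$, Proposition~\ref{prop:local}b now gives $\sum_i\Var_1y(\cdot,x_i)\le16T$. Separately, let $u,u'$ be the values of $\sqrt y$ at two independent outputs. By Lemma~\ref{lem:slice}a, $\Var_1y=\frac12\E_1[(u-u')^2(u+u')^2]\le2b^2\E_1y$. Therefore
\begin{equation}\label{eq:var}
\E\Var_1y\le\min\big\{16TY^*/N,\ \ 2b^2\,\E\,\E_1y\big\}.
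\end{equation}

\emph{Step 2: removing a record within a slice.} For fixed $t$, define the convex function $\chi(\alpha)=\log\E_1[e^{\alpha y}\mid t]$. Put
\[
m_1=\E_1[y\mid t]=\chi'(0),\qquad m_0=\E_0[y\mid t]=\chi'(\beta),\qquad\bar m=\chi(\beta)/\beta .
\]
Convexity gives $m_1\le\bar m\le m_0$ and $\chi(2\beta)\ge\chi(\beta)+\beta\chi'(\beta)\ge\beta(m_1+m_0)$. Since $2\beta/D=16a^2/T\le1/2$, Lemma~\ref{lem:conc}b gives $\chi(2\beta)\le2\beta m_1/(1-16a^2/T)$. Hence $m_0-m_1\le64a^2m_1/T$.

If $T\ge d$, then $\beta y$ has oscillation at most $1$, and \eqref{eq:tilt} also gives $m_0-m_1\le e\beta\Var_1(y\mid t)$. So $\Delta:=\E_1(m_0-m_1)$ satisfies
\begin{equation}\label{eq:gap}
\Delta\le\frac{64a^2}T\,\E_1y,\qquad\text{and}\qquad\Delta\le e\Var_1y\quad\text{if }T\ge d.
\end{equation}

\emph{Step 3: removing a record from the choice of slice.} The law of $t$ under $0$ is its law under $1$, tilted by $e^{\bar m(t)/T}$. The functions $m_0,m_1,\bar m$ take values in the range of $y$, an interval of length at most $2b\le T$. By \eqref{eq:tilt},
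\[
\E_0y=\E_0\bar m+\E_0(m_0-\bar m)\le\E_1\bar m+\frac eT\Var_1\bar m+e\Delta .
\]
Moreover, $\E_1\bar m\le\E_1y+\Delta$, and
\[
\Var_1\bar m\le2\Var_1m_1+2\E_1(\bar m-m_1)^2\le2\Var_1y+2T\Delta .
\]
Combining these gives
\begin{equation}\label{eq:loo}
\E_0y\le\E_1y+10\Delta+\frac6T\Var_1y .
\end{equation}

\emph{Step 4: conclusion.} We show that the last two terms of \eqref{eq:loo} have expectation $O(Y^*T/N)$. If $T\ge d$, then $\E\Delta\lesssim Y^*T/N$ by \eqref{eq:gap} and \eqref{eq:var}. Otherwise $T\ge a\sqrt N$, so $a^2/T\le\min\{1,T/N\}$. Then \eqref{eq:gap} and \eqref{eq:mean} give the same bound, because $\min\{1,s\}(1+4s)\le5s$.

Likewise, if $T\ge1$, then the first bound in \eqref{eq:var} gives $\E\Var_1y/T\le16Y^*T/N$. Otherwise $T\ge b\sqrt N$, so $b^2/T\le\min\{1,T/N\}$, and we use the second bound in \eqref{eq:var} with \eqref{eq:mean}. Substituting into \eqref{eq:loo} and using \eqref{eq:mean} proves \eqref{eq:goal}. \qed

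\subsection{Proof of Theorem~\ref{thm:pop}a}
The population version of Algorithm~\ref{alg:full} is $(\varepsilon,\delta)$-DP, because each record is used in at most one call to Algorithm~\ref{alg:sample}. We repeat the induction of Appendix~\ref{app:upper} with $F=F(\cdot,\DD)$, using Proposition~\ref{prop:gen} in place of Proposition~\ref{prop:local}b.

Outside the base case, $n\ge N>4$. So $N/8\le N'\le N/4$, and again $\Lambda'\le64\Lambda$ and $\Lambda\le3$. The points $w_1,w_2,w_3$ and the fourth block are mutually independent, so \eqref{eq:loc} is bounded as before. The condition $T\ge32b$ follows from the privacy condition. It remains to check that the other two conditions of Proposition~\ref{prop:gen} keep the temperature within the bounds used in that induction.

In the base case, $a=b=h$ and $\sqrt N\le2\sqrt{kL/\mu}\le k+L/\mu$. Hence
\[
\min\{h\sqrt N,d\}\le hk+N\Ls\lesssim N\Lambda .
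\]
In the inductive step, the argument of \eqref{eq:temp}, applied to the three entries of $\Ls'$, gives $\min\{a\sqrt{N'},d\}/N'\le\sqrt\Gamma\Lambda'$. In this step $\mu>0$, so $L\le H$ and $h=\min\{1,L\}$. If $L\le1$, then $b=a$, and the condition on $b$ follows from the condition on $a$. If $L>1$, then $h=1$. Since $L/\mu\ge1$ and $N'>1/2$, we get $1/N'\lesssim\Ls'$. In both cases $T/N'\lesssim\sqrt\Gamma\Lambda'$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:pop}b}
\paragraph{The privacy terms.}
We use the resampling reduction of \cite{BFTT19}. Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, and let $\mathcal A'(X)$ run $\mathcal A$ on $n$ draws with replacement from $X$. The excess empirical risk of $\mathcal A'$ on $X$ equals the excess population risk of $\mathcal A$ on the uniform distribution over $X$. By Theorem~\ref{thm:lower}, it suffices to show that $\mathcal A'$ is $(3\varepsilon,40\delta)$-DP.

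Let $X,X'$ differ at one index, and let $I\sim\mathrm{Bin}(n,1/n)$ count the draws of that index. Fix an event $E$. Let $p_0$ be its probability given $I=0$, which is the same for $X$ and $X'$. Redrawing the $I$ affected positions from the other indices produces the sample distribution given $I=0$. So group privacy gives
\[
\PP(\mathcal A'(X)\in E)\le p_0\,\E e^{\varepsilon I}+\delta\,\E[Ie^{I}],\qquad\PP(\mathcal A'(X')\in E)\ge p_0\,\E e^{-\varepsilon I}-\delta .
\]
We have $\E e^{\varepsilon I}\le e^{2\varepsilon}$, $\E e^{-\varepsilon I}\ge e^{-\varepsilon}$ and $\E[Ie^I]\le e^e$. Since $e^3+e^e<40$, the claim follows.

\paragraph{The statistical term.}
If $N<1$, then $\Ls\le hk/N=\Lt$, so assume $N\ge1$. We may also assume $L\le H$, since for $\mu=0$ replacing $L$ by $\min\{L,H\}$ shrinks the class and leaves $\Ls$ unchanged. Use the losses of Appendix~\ref{app:hard} with $\pi=1/(2C)$ and $g=h/4$, so that $q\ge1/8$ and $K=L$. Put
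\[
m=d-1,\qquad\eta=\frac1{2\sqrt N},\qquad\kappa=\min\Big\{\frac L\mu,\ 16\sqrt N,\ \frac{16m}h\Big\}\ge16,\qquad M=\frac L\kappa .
\]
For $\sigma\in\{\pm1\}^m$, let a heavy record be $\xi=(0,\lambda\zeta/\sqrt m)$, where $\zeta\in\{\pm1\}^m$ has independent coordinates and mean $\eta\sigma$.

Let $v^\sigma=q\bar\xi/M$. Its first coordinate is zero, and $\|v^\sigma\|=q\lambda\eta/M\le\sqrt{\rho_0}/2$. So $w^\circ+v^\sigma$ lies in the ball. Also,
\[
\E_Q\ell(v^\sigma)^2\le q\lambda^2\Big(\eta^2+\frac1m\Big)\|v^\sigma\|^2\le\frac{h\kappa}{512}\Big(\eta^2+\frac1m\Big)M\|v^\sigma\|^2\le\frac M8\|v^\sigma\|^2 .
\]
The two parts of Lemma~\ref{lem:hard} therefore show that every output $w=w^\circ+v$ satisfies
\begin{equation}\label{eq:est}
F(w)-\min F\ge\frac M2\Big(\|v-v^\sigma\|^2-\frac14\|v^\sigma\|^2\Big).
\end{equation}

We finish with Assouad's argument. If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between their sample distributions is $n\pi\eta\log\frac{1+\eta}{1-\eta}\le\frac32N\eta^2=\frac38$. By Pinsker's inequality, their total variation distance is at most $1/2$. Apply $(s-\theta)^2+(s+\theta)^2\ge2\theta^2$ in each coordinate, on the common part of the two distributions. For uniform $\sigma$, this gives $\E\|v-v^\sigma\|^2\ge\frac12\|v^\sigma\|^2$. By \eqref{eq:est}, the average excess risk of any algorithm, private or not, is at least
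\[
\frac M8\|v^\sigma\|^2=\frac{q^2\lambda^2\eta^2}{8M}\asymp\frac{h\kappa}N\asymp\Ls .
\]
Subadditivity of $\Psi$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:pop}}
Here $h=1$, $\Lr\le\Lt=k/N\le1$, and $\Ls=\min\{d,\sqrt N\}/N\le1$. So Theorem~\ref{thm:pop} gives the private rate and the non-private lower bound. For the non-private upper bound, apply Proposition~\ref{prop:gen} with $w_0=0$, $r=1$ and $T=32\min\{d,\sqrt N\}$. \qed

\end{document}
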